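# Quadratizations of sparse symmetric pseudo-Boolean functions: tight bounds on the number of auxiliary variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A quadratization expresses a pseudo-Boolean function as the minimum of a quadratic polynomial over auxiliary binary variables. Boros, Crama and Rodríguez-Heck quadratized the exact k-out-of-n function with at most $\lceil\log n\rceil$ auxiliary variables. They deduced that $O(\mu\log n)$ variables suffice for a symmetric function that exceeds its minimum at no more than $\mu$ Hamming weights. We prove that the worst-case number for this class is
$$\Theta\Big(\log n+\sqrt{\mu\log n/\log(2\mu)}\Big)$$
for all $n\ge3$ and $1\le\mu\le n$, with no symmetry required of the quadratization. When $\mu=o(\log n\log\log n)$, we need only $(1+o(1))\log n$ variables, asymptotically as many as for a single weight. We also sharpen both ends of the range. For exact k-out-of-n functions we close the gap between the known bounds for a large set of pairs $(n,k)$, including every $k$ when $2^m<n\le\frac54 2^m$. For arbitrary symmetric functions we show that the worst case is $\sqrt{2n}+O(\log^2n)$.

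## Introduction

A pseudo-Boolean function is a real-valued function on $\{0,1\}^n$. One way to minimize such a function is to trade its degree for additional variables and pass the result to a quadratic solver. We use the formalization of (Anthony et al. 2017).

**Definition 1.** *A* quadratization *of $f:\{0,1\}^n\to\mathbb R$ with $m$* auxiliary variables *is a real polynomial $g(x,y)$ of degree at most two such that*
$$f(x)=\min_{y\in\{0,1\}^m}g(x,y)\quad\text{for all }x\in\{0,1\}^n.$$
*The least possible $m$ is denoted by $\operatorname{aux}(f)$.*

Every function has a quadratization (Rosenberg 1975). We study $\operatorname{aux}(f)$ for *symmetric* functions, those of the form $f(x)=r(X)$ with $X=\sum_ix_i$.

**Definition 2.** *A symmetric function $f=r(X)$ is* $\mu$-sparse *if $r(j)>\min r$ for at most $\mu$ weights $j\in\{0,\dots,n\}$. We let $Q(n,\mu)$ be the maximum of $\operatorname{aux}(f)$ over the $\mu$-sparse functions of $n$ variables.*

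The *exact k-out-of-n function* $f_k$, which is $1$ when $X=k$ and $0$ otherwise, is $1$-sparse. Up to an additive constant, the $\mu$-sparse functions are the nonnegative combinations of $\mu$ functions $f_k$. Every symmetric function is $n$-sparse.

Throughout, $n\ge3$, $1\le\mu\le n$, logarithms are to base two, and
$$T=T(n,\mu)=\sqrt{\frac{\mu\log n}{\log(2\mu)}}.$$
Our main result (Theorems 3 and 4) is that, for an absolute constant $C$,
$$\max\big(\lceil\log n\rceil-1,\;T/7\big)\;\le\;Q(n,\mu)\;\le\;\log n+C\min(\mu,T).\tag{1}$$

We write $[t]=\{0,\dots,t-1\}$, and $[i,j]$ for an interval of integers. Adding a constant to $f$ does not change $\operatorname{aux}(f)$, so we assume that $\min r=0$.

## Literature review

For symmetric functions, (Anthony et al. 2016) proved that $n-2$ auxiliary variables always suffice and that $\Omega(\sqrt n)$ are sometimes necessary.

Our starting point is (Boros, Crama, and Rodríguez-Heck 2018), where the general upper bound is lowered to $2\lceil\sqrt{n+1}\rceil$. With $\kappa=\min(k,n-k)$, Theorems 2 and 5 of that paper give
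$$\operatorname{aux}(f_k)\le\lceil\log(n-\kappa)\rceil,\qquad \operatorname{aux}(f_n)\le\lceil\log n\rceil-1,\tag{2}$$
and its Corollary 1 gives $Q(n,\mu)\le\mu(1+\lceil\log n\rceil)$. It also shows that quadratizations of $f_k$ that are symmetric in $x$ need $\lceil\log n\rceil-1$ auxiliary variables.

The sequel (Boros, Crama, and Rodríguez-Heck 2020) treats unrestricted quadratizations and proves
$$\operatorname{aux}(f_k)\ge\lceil\log(n-\kappa)\rceil-1.\tag{3}$$
This settles the positive monomial $f_n$ and leaves a gap of one for $0<k<n$. These results are surveyed in (Dattani 2019).

To our knowledge, no better upper bounds were available for intermediate $\mu$. For $\mu\approx\log n$ the earlier results give about $\log^2n$ variables, whereas (1) gives $(1+o(1))\log n$. For $\mu\approx\sqrt n$ they give $O(\sqrt n)$, whereas (1) gives $\Theta(n^{1/4})$.

We also draw on ideas from circuit complexity and data structures, which are credited where they are used.

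## Quadratizations of exact k-out-of-n functions

We first improve (2) and (3) for a single weight. As in (Boros, Crama, and Rodríguez-Heck 2018), the quadratization is $A(A-1)/2$ for an integer linear form $A$. The new ingredient is the choice of coefficients. For integers $l\ge1$ and $p\ge0$, put $L=2^l$ and
$$A=X-k+L-\sum_{i=1}^{l-1}2^iy_i-(L+1)z_1-(2L+1)z_2-(3L+1)\sum_{i=0}^{p-1}2^iw_i.$$

**Theorem 1.** *If $k\le L$ and $n-k+L<2^p(3L+1)$, then $A(A-1)/2$ is a quadratization of $f_k$ with $l+p+1$ auxiliary variables.*

*Proof.* The polynomial takes nonnegative integer values, and it vanishes exactly when $A\in\{0,1\}$. Let $t=X-k+L$. The value $0$ is attainable if and only if $t-j(3L+1)\in E$ for some $j\in[2^p]$, where
$$E=[0,L-1]\cup[L+1,3L]\cup[3L+2,4L+1].$$
By the hypotheses, $t=j(3L+1)+t'$ with $j\in[2^p]$ and $t'\in[0,3L]$.

1. If $t'\ne L$, then $t'\in E$ and the minimum is $0$.
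2. If $t'=L$ and $j\ge1$, then $t-(j-1)(3L+1)=4L+1\in E$ and the minimum is $0$.
3. Otherwise $t=L$, that is, $X=k$. Since $L\notin E$ and $L<3L+1$, the minimum is at least $1$. Setting $z_1=1$ and all other auxiliary variables to $0$ gives $A=-1$ and the value $1$. □

The next proof multiplies $g(x,y)$ over all $y$, a device from (Boros, Crama, and Rodríguez-Heck 2020), and then averages as in (Minsky and Papert 1969).

**Theorem 2.** *If $f=r(X)$ exceeds its minimum at exactly $\mu\ge1$ weights, then $\operatorname{aux}(f)\ge\lceil\log(n+1-\mu)\rceil-1$.*

*Proof.* Let $g$ be a quadratization with $m$ auxiliary variables, and let $G(x)=\prod_yg(x,y)$. Then $G$ is zero where $f$ is zero and positive elsewhere. Its multilinear form has degree at most $2^{m+1}$.

The average of a multilinear monomial of degree $d$ over the points of weight $j$ is $\binom jd/\binom nd$. The average of $G$ is therefore a polynomial in $j$ of degree at most $2^{m+1}$. This polynomial is nonzero and has at least $n+1-\mu$ roots, so $2^{m+1}\ge n+1-\mu$. □

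**Corollary 1.** *Let $m=\lceil\log n\rceil-1$, $N=2^m$ and $\kappa=\min(k,n-k)$. Then $\operatorname{aux}(f_k)\ge m$ for every $k$. Equality holds if $n-\kappa\le N$ or $n+\kappa\le\frac32N$. In particular, it holds for every $k$ when $n\le\frac54N$.*

*Proof.* The lower bound is Theorem 2 with $\mu=1$. By complementing the variables, we may assume that $k=\kappa$. If $k=0$ or $n-k\le N$, equality follows from (2).

Suppose that $k\ge1$, $n-k>N$ and $n+k\le\frac32N$. Then $2k<N/2$. Let $L=2^l$ be the least power of two with $L\ge\max(k,2)$. Since $L\le2k$, we have $p=m-l-1\ge0$ and
$$n-k+L\le n+k\le\tfrac32N=3L\,2^p.$$
Theorem 1 now gives $m$ variables.

Finally, if $n\le\frac54N$ and $n-\kappa>N$, then $\kappa<N/4$, so $n+\kappa\le\frac32N$. □

For example, the exact $1$-out-of-$12$ function needs exactly three auxiliary variables, while (2) uses four.

## Quadratizations of sparse symmetric functions

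This section proves the upper bound in (1).

**Theorem 3.** *There is an absolute constant $C$ such that every $\mu$-sparse symmetric function $f$ of $n$ variables satisfies $\operatorname{aux}(f)\le\log n+C\min(\mu,T)$.*

Let $S=\{j:r(j)>0\}$. Constant functions need no auxiliary variable, and $\min(\mu,T)$ is at least $1$ and nondecreasing in the integer $\mu$. We may therefore assume that $|S|=\mu$.

The main construction assigns to each $X$ a candidate $a\in S$, with $a=X$ whenever $X\in S$. A minimizer may either pay $r(a)$ or certify that $X\ne a$. The certificate is a single bit of a shifted copy of $X$. Only that copy is written in binary, so the term $\log n$ is paid only once.

We describe quadratizations by constraints and a cost. A *penalty* is a quadratic polynomial with integer coefficients that is nonnegative at all binary points. It *imposes* a constraint if the assignments satisfying the constraint are exactly those that extend to a zero of the penalty. Several constraints are imposed by adding their penalties, each with its own additional variables.

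Suppose that $P$ imposes a system of constraints, that $c$ is a real quadratic *cost*, and that for every $x$ the least cost of a feasible assignment is $f(x)$. Then $c+MP$ is a quadratization of $f$ for large $M$.

In what follows, linear forms have integer coefficients and may have a constant term. We use three standard devices.

- A linear equation is imposed by a square. The constraints $yy'=0$ and $y\le y'$ are imposed by $yy'$ and $y(1-y')$.
- An inequality $U\le U'$ between linear forms is imposed by equating $U'-U$ to a slack written in binary. If the other constraints imply $U'-U\le R$, this takes $O(\log(R+2))$ variables. In particular, so does an *integer variable* in $[R]$.
- A *selector* $\alpha$ over a finite set consists of one binary variable $\alpha_i$ per element, subject to $\sum_i\alpha_i=1$. We also write $\alpha$ for the selected element. Any integer-valued function of $\alpha$ is a linear form.

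Small values of $\mu$ can be handled directly.

**Lemma 1.** $\operatorname{aux}(f)\le\lfloor\log(n+1)\rfloor+3\mu+2$.

*Proof.* The weights outside $S$ form at most $\mu+1$ intervals. Each is the union of two, possibly overlapping, intervals whose length is a power of two. Adding the singletons of $S$, we cover $[0,n]$ by at most $3\mu+2$ subintervals $[c_j,c_j+2^{e_j}-1]$, on each of which $r$ is constant.

Take a selector $z$ over these intervals and bits $y_i$ for $0\le i<\lfloor\log(n+1)\rfloor$. Impose $X=c_z+\sum_i2^iy_i$, and $z_jy_i=0$ whenever $i\ge e_j$. An interval can be selected exactly when it contains $X$, so the cost $\sum_jr(c_j)z_j$ gives a quadratization. □

The next lemma reads a table while storing a whole digit in each coefficient. Recovering such digits by comparisons is an idea from the synthesis of threshold circuits (Lupanov 1972). In a quadratization, however, each comparison also changes the objective value. We cancel these changes with a second table.

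**Lemma 2.** *Let $s,e\ge1$ and $h\ge2$ be integers, let $F:[sh]\to[h^e]$, and let $I$ be a linear form. Using $s+h+3eh$ new variables, one can construct a penalty imposing $I\in[sh]$ and a linear form that equals $F(I)$ at every zero of this penalty.*

*Proof.* Take selectors $\alpha$ over $[s]$ and $\beta$ over $[h]$, and impose $I=h\alpha+\beta$. Fix one of the $e$ digit positions in base $h$, and let $A(i,t)$ be that digit of $F(hi+t)$. Take a selector $\gamma$ over $[h]$. We force $\gamma=A(\alpha,\beta)$ with $2h$ further variables.

For $t\in[h]$, introduce a bit $w_t$ and the linear form $U_t=\sum_iA(i,t)\alpha_i-\sum_jj\gamma_j$. Define the quadratic polynomial
$$R=\sum_tw_tU_t+\sum_{i,j}\alpha_i\gamma_j\sum_t\max\big(0,j-A(i,t)\big)+\sum_t\beta_t(1-w_t).$$
When the selector equations hold,
$$R=\sum_t\big(w_tU_t+\max(0,-U_t)\big)+(1-w_\beta).$$
The $t$-th summand equals $\max(0,U_t)$ if $w_t=1$, and $\max(0,-U_t)$ if $w_t=0$. It is nonnegative, and it vanishes for a suitable $w_t$. The last term vanishes only if $w_\beta=1$. Hence $R\ge0$, and $\min_wR=0$ if and only if $U_\beta\le0$, that is, $A(\alpha,\beta)\le\gamma$.

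For the reverse inequality, use $h$ new bits, replace $U_t$ by $-U_t$, and replace $j-A(i,t)$ by $A(i,t)-j$.

Do this for all $e$ digits, with the same $\alpha$ and $\beta$. Add the resulting $2e$ polynomials to a large integer multiple of the penalty for the selector equations and $I=h\alpha+\beta$. The sum is positive whenever one of these equations fails, so it is the required penalty. At its zeros, the selectors $\gamma$ give the digits of $F(I)$. □

We next construct the certificates. For integers $B,q\ge1$, put
$$b=qB,\qquad D=2^B+1,\qquad W_v=\lfloor2^bv/D\rfloor\quad(v\in[D]).$$
By bit $j$ of a nonnegative integer we mean the coefficient of $2^j$ in its binary expansion.

**Lemma 3.** *For every $a\in[2^b]$ there are indices $V(a,p,\sigma)\in[D]$, for $p\in[1,q]$ and $\sigma\in\{0,1\}$, with the following property. An integer $X\in[2^b]$ differs from $a$ if and only if bit $pB-1$ of $X+W_{V(a,p,\sigma)}$ equals $1$ for some $p$ and $\sigma$.*

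*Proof.* Fix $p$, and put $j=pB$ and $H=2^{j-B}$. If $v'=v2^{b-j}\bmod D$, then
$$W_v\bmod2^j=\lfloor2^jv'/D\rfloor.$$
Since $D$ is odd, $v'$ runs through $[D]$ as $v$ does. Cyclically consecutive residues of this form are at most $\lceil2^j/D\rceil\le H$ apart. Hence any $H$ cyclically consecutive residues modulo $2^j$ include that of some $W_v$. We may therefore choose the indices so that
$$(a+W_{V(a,p,0)})\bmod2^j\in[0,H-1],$$
$$(a+W_{V(a,p,1)})\bmod2^j\in[2^{j-1}-H,\,2^{j-1}-1].$$
Both residues are below $2^{j-1}$, so all the tested bits are $0$ when $X=a$.

Suppose that $X\ne a$, and take the least $p$ with $X\not\equiv a\pmod{2^{pB}}$. Then $X-a\equiv\delta H\pmod{2^j}$ with $1\le\delta<2^B$. Choose $\sigma=0$ if $\delta\ge2^{B-1}$, and $\sigma=1$ otherwise. Adding $\delta H$ moves the corresponding interval into $[2^{j-1},2^j-1]$, so the tested bit is $1$. □

*Proof of Theorem 3.* By Lemma 1, we may assume that $\mu$ exceeds a large absolute constant and that $\mu>T$. The latter means that $\log n<\mu\log(2\mu)$. Set
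$$B=\lceil\tfrac12\log\mu\rceil,\qquad q=\lceil\log(n+1)/B\rceil,\qquad s=\lceil3\sqrt{\mu q}\rceil,$$
and define $b$, $D$, $W_v$ and $V$ as above. Then $n<2^b$. Also $q=O(\log n/\log\mu)=O(\mu)$, and it follows that
$$s=O(T),\qquad q=O(s),\qquad D\le s,\qquad2(q+1)\mu\le s^2.\tag{4}$$

*The candidate.* We first separate $S$ modulo a small prime, as in (Fredman, Komlós, and Szemerédi 1984). The product of the positive differences between elements of $S$ is at most $n^{\mu^2}$, so it has at most $\mu^2\log n$ prime divisors. The $j$-th prime is $O(j\log j)$. Hence some prime $\pi=O(\mu^3\log^2\mu)$ divides none of the differences. Since $\mu$ is large, $\pi\le\mu^4\le s^8$.

List $S$ as $a_0,\dots,a_{\mu-1}$ in increasing order of residue modulo $\pi$. Put $\lambda_0=0$, $\lambda_\mu=\pi$, and $\lambda_i=a_i\bmod\pi$ for $0<i<\mu$. Let $\iota(X)$ be the unique $i$ with $\lambda_i\le X\bmod\pi<\lambda_{i+1}$. Then $\iota(a_i)=i$.

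*The constraints.* Introduce

- bits $u_0,\dots,u_b$, $\sigma$, and $\beta'_t$ for $t\in[s]$;
- selectors $v$ over $[D]$, $\tau$ over $[0,q]$, and $\alpha,\beta$ over $[s]$;
- integer variables $I\in[\mu]$, $\rho\in[\pi]$ and $K\in[b+2]$.

Put $V(a,0,\sigma)=0$, and impose
$$X+W_v=\sum_{j=0}^b2^ju_j,\tag{5}$$
$$\sum_{j=0}^b(2^j\bmod\pi)u_j-(W_v\bmod\pi)+\pi=\pi K+\rho,\tag{6}$$
$$\lambda_I\le\rho\le\lambda_{I+1}-1,\tag{7}$$
$$v=V(a_I,\tau,\sigma),\tag{8}$$
$$\tau_p\le u_{pB-1}\quad(1\le p\le q),\tag{9}$$
$$I=s\alpha+\beta,\qquad\beta'_t\le\beta_t\ \ (t\in[s]),\qquad\sum_t\beta'_t=\tau_0.\tag{10}$$

Since $v$ is a selector, (5) and (6) are linear equations. For (7), we obtain $\lambda_I$ and $\lambda_{I+1}-1$ as linear forms from Lemma 2 with $h=s$ and $e=8$. For (8), we apply Lemma 2 with $h=s$ and $e=1$ to the address $2(q+1)I+2\tau+\sigma$. This address determines $(I,\tau,\sigma)$ and lies in $[s^2]$ by (4). Unused table entries are set to zero.

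The cost is
$$c=\sum_{i,t\in[s]:\ si+t<\mu}r(a_{si+t})\,\alpha_i\beta'_t.$$
By (10), it equals $r(a_I)$ if $\tau=0$, and $0$ otherwise.

*Correctness.* Equation (5) makes $u$ the binary expansion of $X+W_v$, which is less than $2^{b+1}$. The left side of (6) is then congruent to $X$ modulo $\pi$ and lies in $[1,(b+2)\pi-1]$. So for any $v$, constraints (5)–(7) are solvable, and they force $\rho=X\bmod\pi$ and $I=\iota(X)$.

It follows that, for every $X$, $\tau$ and $\sigma$, all constraints other than (9) can be satisfied. Constraint (9) is vacuous when $\tau=0$. When $\tau=p\ge1$, it says that bit $pB-1$ of $X+W_{V(a_I,p,\sigma)}$ is $1$.

1. If $X\in S$, then $a_I=X$. By Lemma 3, only $\tau=0$ is feasible, and the least cost is $r(X)$.
2. If $X\notin S$, then $a_I\ne X$. By Lemma 3, some choice with $\tau\ge1$ is feasible, and the least cost is $0=r(X)$.

*The count.* There are $b+1\le\log n+B+2$ bits $u_j$. The selectors, the other bits and the three applications of Lemma 2 use $O(s)$ variables, by (4). The integer variables and slacks use $O(\log\mu)$. The total is $\log n+O(s)=\log n+O(T)$. □

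**Remark 1.** The original variables enter these constructions only through one linear equation in $X$. Theorem 3 therefore also holds for $f(x)=r(\ell(x))$, in any number of variables, where $\ell$ is an integer linear form with values in $[0,n]$ and $r:[0,n]\to\mathbb R$ exceeds its minimum at no more than $\mu$ points.

## A matching lower bound for sparse symmetric functions

A quadratization has to encode both the values of $r$ on $S$ and the set $S$ itself. We bound these two requirements separately. Put
$$m=Q(n,\mu),\qquad d=\lfloor\log n\rfloor+1,\qquad\nu=m+d,\qquad\Delta=1+\binom{\nu+1}2.$$
Thus $\Delta$ is the number of multilinear monomials of degree at most two in $\nu$ variables.

Following (Anthony et al. 2016), split the variables $x_i$ into $d$ groups, of sizes $1,2,\dots,2^{d-2}$ and $n-2^{d-1}+1$, and identify the variables within each group. Every weight in $[0,n]$ is still attained. A quadratization with $m$ auxiliary variables, some possibly unused, becomes a quadratic polynomial $\tilde g$ on $\{0,1\}^\nu$, which has $\Delta$ coefficients.

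The first part of the next lemma is a variant of the dimension count in (Anthony et al. 2017). The second identifies a set by a sum of some of its points, in the manner of (Chow 1961). See (Fleiner, Kaibel, and Rote 2000) for related bounds on 0/1-polytopes.

**Lemma 4.** *We have $\Delta\ge\mu$ and $(\Delta+1)^\Delta\ge\binom n\mu$.*

*Proof.* Let $r(1),\dots,r(\mu)$ be positive and linearly independent over $\mathbb Q$, and let $r$ vanish elsewhere. Each $r(j)$ is a value of the corresponding $\tilde g$, and hence a sum of some of its coefficients. The rational span of these $\Delta$ coefficients has dimension at least $\mu$, so $\Delta\ge\mu$.

Next, for each $S\subseteq[1,n]$ of size $\mu$, choose a quadratization with $m$ auxiliary variables of the indicator function of $X\in S$. The polynomial $\tilde g_S$ is nonnegative on $\{0,1\}^\nu$. Its zero set $Z_S$ determines $S$, because the weights occurring in $Z_S$ are exactly those outside $S$.

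Let $\phi(z)\in\{0,1\}^\Delta$ list the values at $z$ of the monomials of degree at most two. Choose $B_S\subseteq Z_S$ whose image under $\phi$ is a basis of the span of $\phi(Z_S)$, and put
$$\theta_S=\sum_{z\in B_S}\phi(z)\in\{0,\dots,\Delta\}^\Delta.$$

Suppose that $\theta_S=\theta_{S'}$. Since $\tilde g_{S'}(z)$ is a linear function of $\phi(z)$,
$$\sum_{z\in B_S}\tilde g_{S'}(z)=\sum_{z\in B_{S'}}\tilde g_{S'}(z)=0.$$
By nonnegativity, $\tilde g_{S'}$ vanishes on $B_S$. By linearity, it vanishes on $Z_S$. Thus $Z_S\subseteq Z_{S'}$, and by symmetry $Z_S=Z_{S'}$, so $S=S'$. The map $S\mapsto\theta_S$ is therefore injective, which gives the second inequality. □

**Theorem 4.** $Q(n,\mu)\ge\max(\lceil\log n\rceil-1,\;T/7)$.

*Proof.* The first bound follows from Corollary 1. Since $n\ge3$, it implies that $m\ge1$, $\log n\le2m$ and $\nu\le2m+2\le4m$.

If $\mu\le\log n$, then $T\le\log n\le2m$ and we are done. Assume that $\mu>\log n$, so that $\mu\ge2$. We claim that $T^2\le3\Delta$.

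1. If $\Delta\ge\mu^2$, then $\Delta\ge\mu\log n\ge T^2$.
2. Otherwise $\Delta+1\le\mu^2$. Lemma 4 and $\binom n\mu\ge(n/\mu)^\mu$ give $2\Delta\log\mu\ge\mu\log(n/\mu)$ and $\Delta\log\mu\ge\mu\log\mu$. Their sum is $3\Delta\log\mu\ge\mu\log n$, which proves the claim.

Since $\Delta\le\nu^2\le16m^2$, we obtain $T^2\le48m^2$, and hence $T\le7m$. □

**Corollary 2.** *Uniformly for $n\ge3$ and $1\le\mu\le n$, we have $Q(n,\mu)=\Theta(\log n+T)$. Moreover, as $n\to\infty$:*

1. *$Q(n,\mu)=O(\log n)$ if and only if $\mu=O(\log n\log\log n)$.*
2. *If $\mu=o(\log n\log\log n)$, then every nonconstant $\mu$-sparse function has $\operatorname{aux}(f)=(1+o(1))\log n$.*

*Proof.* The estimate combines Theorems 3 and 4. The function $T$ is nondecreasing in $\mu$. For fixed $c>0$, it equals $(\sqrt c+o(1))\log n$ at $\mu=\lceil c\log n\log\log n\rceil$. This gives the first item. Together with Theorems 2 and 3, it also gives the second. □

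## The leading constant for arbitrary symmetric functions

For $\mu=n$ we can determine the constant in Corollary 2. The construction of (Boros, Crama, and Rodríguez-Heck 2018) places the values of $r$ on the edges of a complete bipartite graph. We place them on the edges of a complete graph.

**Theorem 5.** $\sqrt{2n}-\log n-2\le Q(n,n)\le\sqrt{2n}+O(\log^2n)$.

*Proof.* For $\mu=n$, Lemma 4 gives $\nu(\nu+1)\ge2n-2$. Hence $(\nu+1)^2\ge2n$, and the lower bound follows from $d\le\log n+1$.

For the upper bound, let $t=\sqrt{2n}+O(1)$ be the least integer with $\binom t2\ge n+1$. Take bits $y_0,\dots,y_{t-1}$ and two integers $I,J$, each written with $\lceil\log t\rceil$ bits. For any two bits $u,u'$ of the same integer, introduce $z=uu'$ by the penalty $uu'-2uz-2u'z+3z$ of (Rosenberg 1975). These $O(\log^2n)$ variables make $I^2$ and $J^2$ linear forms. Impose
$$\sum_iy_i=2,\qquad\sum_iiy_i=I+J,\qquad\sum_ii^2y_i=I^2+J^2,$$
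$$I+1\le J,\qquad2X=J^2-J+2I.$$

An unordered pair of numbers is determined by its sum and its sum of squares. The first four constraints therefore say that $I<J$ are the positions of the two ones in $y$. The map $(i,j)\mapsto\binom j2+i$ is a bijection from the pairs $0\le i<j<t$ onto $[\binom t2]$, so exactly one pair is feasible for each $X$.

Extend $r$ by zero beyond $n$. At the feasible pair, the cost
$$\sum_{i<j}r\Big(\binom j2+i\Big)y_iy_j$$
equals $r(X)$. □

## Conclusion

We have determined, up to an absolute constant factor, the worst-case number of auxiliary variables for symmetric functions that exceed their minimum at no more than $\mu$ weights. The logarithmic bound for exact k-out-of-n functions persists precisely up to $\mu$ of order $\log n\log\log n$. The leading constant is determined below that order, and also for arbitrary symmetric functions.

Several questions remain. For $0<k<n$ outside the ranges of Corollary 1, our bounds only give $\operatorname{aux}(f_k)\in\{\lceil\log n\rceil-1,\lceil\log n\rceil\}$. When $T=o(\log n)$, we have not shown that the additive term in Theorem 3 is optimal. Finally, the construction behind Theorem 3 uses large coefficients and an unoptimized constant, and we make no claim about its performance in solvers.
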